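# The Undecidability of Morality: Checking a Single Repeated Markov Blanket for Consistency with DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In time series and image models, every variable usually has the same Markov blanket up to translation. We ask when such a blanket is consistent with a DAG. For blankets of at most 10 elements, we prove that this happens exactly when some translation-invariant DAG produces the blanket, and we show that the equivalence fails at 12 elements. For blankets of a larger constant size, we prove that consistency is EXPSPACE-complete on the line and undecidable on the plane. Moreover, there is a consistent blanket on the plane none of whose DAGs has any translational symmetry. As a by-product, deciding whether a set of integers has the form $P-P$ is NP-complete.

## 1. Introduction

The Markov blanket of a variable in a faithful Bayesian network is made up of its parents, its children and its spouses (Pearl, 1988). A symmetric family of proposed blankets is *consistent* if some directed acyclic graph (DAG) produces all of them, that is, if they are the neighbourhoods of a moral graph. Verma and Pearl (1993) showed that recognising moral graphs is NP-complete. Li, Korb and Allison (2019) characterised these graphs by perfect elimination kits, and showed that hardness persists when every blanket has at most five elements.

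These hardness proofs use gadgets in which different variables have different blankets. A lattice model offers no such freedom. Its variables are the sites of $\mathbb Z^d$, and one set $B$ of offsets specifies the blanket $x+B$ of every site $x$ (Besag, 1974). The usual directed models, autoregressions and Markov meshes (Abend et al., 1965), give every site the same parent offsets. Their blankets satisfy $B\cup\{0\}=P-P$, where $P$ consists of $0$ and the parent offsets. One might expect that these are the only consistent blankets, or at least that a single blanket is easier to check than an arbitrary family. We know of no earlier treatment of this question.

We show that both expectations are wrong, except for small blankets.

1. A blanket with at most 10 elements is consistent if and only if $B\cup\{0\}=P-P$ for some $P$. The bound 10 is sharp.
2. There is a constant $K$ such that, for blankets with at most $K$ elements, consistency is EXPSPACE-complete on $\mathbb Z$ and undecidable on $\mathbb Z^2$.
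3. On $\mathbb Z$, every consistent blanket has a periodic DAG. For size at most $K$ and largest lag $m$, the period needed is $2^{O(m)}$ and can be $2^{\Omega(m)}$. On $\mathbb Z^2$, there may be no periodic DAG.

Section 2 fixes the terminology. Section 3 gives conditions equivalent to consistency, including one that involves only finite DAGs. Section 4 treats small blankets and time series, and then proves the hardness results.

## 2. Preliminary

Let $\Gamma=\mathbb Z^d$, with $d$ fixed and unit vectors $g_1,\dots,g_d$. Its elements are called *sites*. We write $\prec$ for the lexicographic order and $\Lambda_n$ for the box $[1,n]^d$. Numbers are encoded in binary unless stated otherwise.

The *family* of a node in a directed graph consists of the node and its parents. The *moral graph* joins two distinct nodes when they lie in a common family. The *Markov blanket* of a node is its neighbourhood in the moral graph. A graph is *moral* if it is the moral graph of a DAG. Graphs may be infinite, and a DAG is any directed graph without directed cycles.

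**Definition 2.1.** A **blanket** is a non-empty finite set $B\subset\Gamma\setminus\{0\}$ with $B=-B$. We write $\bar B=B\cup\{0\}$. The graph $G_B$ has node set $\Gamma$ and edges $\{y,y+b\}$ for $y\in\Gamma$ and $b\in B$. Such an edge is the **$b$-edge with tail $y$**. The blanket is **consistent** if $G_B$ is moral.

Consistency is a graphical property, and we do not assume that any distribution is stationary. For a subgroup $L\le\Gamma$, a DAG on $\Gamma$ is *$L$-invariant* if every translation in $L$ preserves it. A $\Gamma$-invariant DAG is *stationary*. A *difference set* is a set of the form $P-P=\{p-p' : p,p'\in P\}$.

**Example 2.1.** The blanket $\{\pm1,\pm2\}$ is consistent, because we can give each $x$ the parents $x-1$ and $x-2$. Its graph is an infinite stack of triangles.

**Example 2.2.** Let $B=\pm\{1,2,4,6,7,8\}$. Choose the parent offsets of $x$ as in the second column below. The other columns follow, and each row makes up exactly $B$. So $B$ is consistent.

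| $x \bmod 3$ | parents | children | remaining spouses |
|---|---|---|---|
| 0 | −1, −2, −8 | 1, 2, 7, 8 | −7, −6, −4, 4, 6 |
| 1 | −1, −7, −8 | 2, 4, 8 | −6, −4, −2, 1, 6, 7 |
| 2 | −2, −4, −6, −8 | 1, 6, 8 | −7, −1, 2, 4, 7 |

However, $\bar B$ is not a difference set. If $\bar B=P-P$, we may assume $\{0,8\}\subseteq P\subseteq[0,8]$. The difference 7 requires $1\in P$ or $7\in P$, and by reflection we may assume $1\in P$. As $3,5\notin B$, this leaves $P\subseteq\{0,1,2,7,8\}$, which misses the difference 4.

Moral graphs can be described by covering their edges with cliques, as in the theory of phylogeny graphs (Roberts and Sheng, 1997). We use the following version.

**Definition 2.2.** A **cover** of $G_B$ is a collection $(C_x)_{x\in\Gamma}$ of cliques with $x\in C_x$, such that every edge lies in some $C_x$. It is $L$-invariant if $C_{x+t}=C_x+t$ for all $x$ and all $t\in L$.

**Definition 2.3.** An element $b\in B$ is **simple** if it is not the midpoint of two distinct elements of $\bar B$. A cover is **tight** if, for every simple $b$, each $C_x$ contains exactly one $b$-edge and each $b$-edge lies in $C_x$ for exactly one $x$.

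The $\prec$-largest element of $B$ is always simple. We denote it by $m$.

A *pattern* is a map from $\Gamma$ to a finite set. For example, a cover is described by the pattern $x\mapsto C_x-x\subseteq\bar B$. A property of a site $x$ is *local* if it is a fixed condition on the values of the pattern at finitely many fixed offsets from $x$. We use compactness in the following standard form.

**Lemma 2.1.** *Suppose an $L$-invariant pattern has one local property everywhere, and a second local property throughout arbitrarily large boxes. Then some $L$-invariant pattern has both properties everywhere.*

*Proof.* Translate the centres of the boxes to the origin. Take a subsequence of the translated patterns that is eventually constant at every site. Its limit is as required. ∎

## 3. Morality, covers and finite windows

The graph $G_B$ has no simplicial node, since $x-m$ and $x+m$ are non-adjacent neighbours of $x$. The elimination process of Li et al. (2019) therefore has no first step. In this section, we show that covers take its place, and that the ordering of the variables can be fixed in advance.

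**Lemma 3.1.** *If $G_B$ has an $L$-invariant cover, then it has an $L$-invariant tight cover.*

*Proof.* Let $b$ be simple. If a clique contains $b$-edges with tails $y$ and $y'$, then $b\pm(y-y')\in\bar B$, so $y=y'$.

Call $(x,y)$ an *incidence* if $C_x$ contains the $b$-edge with tail $y$. Each $x$ occurs first in at most one incidence, and each $y$ occurs second in at least one. In an incidence, $\|x-y\|_\infty\le\rho$, where $\rho$ bounds the coordinates of $B$.

There are at most $(n+2\rho)^d$ incidences with $y\in\Lambda_n$. Hence only $O(n^{d-1})$ sites $y\in\Lambda_n$ occur second more than once. There are at least $(n-2\rho)^d$ incidences with $x\in\Lambda_n$. Hence only $O(n^{d-1})$ sites $x\in\Lambda_n$ never occur first.

Summing over the simple $b$, tightness fails at $O(n^{d-1})$ sites of $\Lambda_n$. So it holds throughout arbitrarily large boxes, and Lemma 2.1 applies. ∎

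**Theorem 3.1.** *For every subgroup $L\le\Gamma$, the following are equivalent.*

1. *$G_B$ is the moral graph of an $L$-invariant DAG.*
2. *$G_B$ has an $L$-invariant cover.*
3. *$G_B$ is the moral graph of an $L$-invariant DAG in which every parent precedes its child in $\prec$.*

*Proof.* The families of a DAG as in (1) form a cover as in (2). Clearly (3) implies (1).

Assume (2) and take a tight cover. For each site $x$, let $F_x$ be the member that contains $\{x-m,x\}$. By tightness, this only re-indexes the members. If $z\in F_x$, then $z-(x-m)\in\bar B$, so $z\preceq x$. Give $x$ the parents $F_x\setminus\{x\}$. The result is an $L$-invariant DAG whose families are cliques of $G_B$ covering all its edges. This proves (3). ∎

**Corollary 3.1.** *$G_B$ is the moral graph of a stationary DAG if and only if $\bar B$ is a difference set.*

*Proof.* For $0\in P$, the sets $x+P$ form a cover exactly when $P-P=\bar B$. ∎

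The next theorem shows that consistency is really a statement about finite networks. A consistent blanket can be realised everywhere except near the boundary of a box. An inconsistent one must fail at a positive proportion of the sites.

**Theorem 3.2.** *If $B$ is consistent, then for every $n$ there is a DAG on $\Lambda_n$ in which each $x$ with $x+B\subseteq\Lambda_n$ has Markov blanket $x+B$. If $B$ is inconsistent, then there is an $r$ such that every DAG on $\Lambda_n$ has at least $\lfloor n/r\rfloor^d$ sites $x$ whose Markov blanket is not $x+B$.*

*Proof.* For the first statement, restrict a DAG with moral graph $G_B$ to $\Lambda_n$. A site with $x+B\subseteq\Lambda_n$ keeps all its parents, children and spouses.

If the second statement fails, then for every $r$ some DAG gives the prescribed blanket to all sites in a box of side $r$. Centre these boxes at the origin. For fixed $x$ and large $r$, the family of $x$ is a clique of $G_B$, and every edge of $G_B$ at $x$ lies in the family of a site in $x+\bar B$. Along a subsequence, the family of every site is eventually constant. The limiting families form a cover, so $B$ is consistent by Theorem 3.1. ∎

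## 4. Complexity

Problems on periodic structures are often harder than their finite versions (Orlin, 1981; Freedman, 1998; Marathe et al., 1998). Those reductions place many kinds of node in each lattice cell, whereas $G_B$ has only one. This distinction can matter. Tiling $\mathbb Z^2$ with a set of tiles is undecidable (Berger, 1966), but tiling it by translates of one tile is decidable (Bhattacharya, 2020). The one-tile problem becomes undecidable when the dimension is part of the input (Greenfeld and Tao, 2023). For Bayesian networks, C. T. Li (2024) proved undecidability of a different problem, that of the conditional independences implied by two finite DAGs.

We begin with the positive results. Blankets have even size, so Example 2.2 shows that the following bound is the best possible.

**Theorem 4.1.** *A blanket with $|B|\le10$ is consistent if and only if $\bar B$ is a difference set. Hence its consistency can be checked in polynomial time.*

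*Proof.* One direction is Corollary 3.1. The algorithm tries every $P\subseteq\bar B$. For the other direction, suppose that $B$ is consistent and $\bar B$ is not a difference set.

Let $B^+=\{b\in B: b\succ0\}$ and $A=\{z\in B^+: m-z\in B^+\}$. Then $|B^+|\le5$ and $|A|\le4$. Call a maximal clique containing $0$ and $m$ a *shape*. Every shape lies in $A\cup\{0,m\}$.

A tight cover provides a shape $P_y$ for each site $y$ such that the sets $y+P_y$ contain all edges. Along a subsequence of the boxes $\Lambda_n$, each shape has a limiting frequency. Call a shape *frequent* if this frequency is positive. For each $b\in B^+$, the average number of $b$-edges per shape is at least one. This gives:

(∗) Some frequent shape has a $b$-edge. If some frequent shape has none, then another has at least two.

In particular, the frequent shapes do not all have the same difference set, since that set would be $\bar B$.

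The reflection $z\mapsto m-z$ permutes the shapes and preserves their difference sets. It has at most two orbits on $A$. With fewer than two, there would be only one shape up to reflection. So the orbits are $\{a,m-a\}$ and $\{b,m-b\}$, where $0\prec a\prec b\preceq m-b$.

No shape meets both orbits. Indeed, if $b\ne m-b$, then $B^+=A\cup\{m\}$, and such a shape would have difference set $\bar B$. If $b=m-b$, then $b$ would be adjacent to both $a$ and $m-a$, leaving one shape up to reflection. In particular $b-a\notin B$, so $b\ne2a$.

Every shape therefore lies in
$$P=\{0,a,m-a,m\}\quad\text{or}\quad P'=\{0,b,m-b,m\}.$$
Each of these sets contains one shape up to reflection, so each contains a frequent shape.

The set $P'$ has no $(m-a)$-edge. By (∗), $P$ itself is a shape, so $r=m-2a\in B^+$. If $r\ne a$, then $P$ has only one $r$-edge, and (∗) shows that $P'$ has an $r$-edge too. Now $r\succ m-2b$, and $r\ne m-b$ because $b\ne2a$. We conclude that either $r=a$, or $r=b\ne m-b$.

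*Case 1: $b\ne m-b$.* Then $P$ has no $(m-b)$-edge. By (∗), $P'$ is a shape, so $m-2b\in B^+=A\cup\{m\}$. Since $m-2b\prec r\preceq b$, we must have $m-2b=a$ and $m-2a=b$. This gives $a=b$, a contradiction.

*Case 2: $b=m-b$.* Then $m=3a=2b$. With $e=b-a$, the two shapes are $P=\{0,2e,4e,6e\}$ and $P'=\{0,3e,6e\}$. The $4e$-edge with tail $y$ requires $P$ at $y$ or $y-2e$. The $3e$-edge with tail $y$ requires $P'$ at $y$ or $y-3e$.

Take $y$ with $P_y=P'$. Then $P_{y+2e}=P$, and so $P_{y-e}=P'$. Repeating this step gives $P_{y-2e}=P'$. The $4e$-edge with tail $y$ is now uncovered, a contradiction. ∎

Next we consider time series, where $d=1$ and $m$ is the largest lag. Algorithm 1 eliminates sites from left to right. Its state $\sigma$ records the edges that are already covered, much like the excesses in an elimination kit.

> **Algorithm 1.** Nondeterministic consistency check on $\mathbb Z$
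>
> 1. Guess a set $\sigma^*$ of edges of $G_B$ inside $[0,m-1]$, and set $\sigma=\sigma^*$.
> 2. Guess a clique $P$ with $\{0,m\}\subseteq P\subseteq[0,m]$, and add its edges to $\sigma$.
> 3. Reject if $\{0,b\}\notin\sigma$ for some positive $b\in B$.
> 4. Delete the edges at $0$ from $\sigma$, and translate the rest by $-1$.
> 5. Accept if $\sigma=\sigma^*$. Otherwise go to step 2.

**Theorem 4.2.** *Consistency on $\mathbb Z$ can be decided in space polynomial in $m$. A consistent blanket has a DAG of period at most $2^{m|B|/2}$.*

*Proof.* If $B$ is consistent, index the members of a tight cover as $y+P_y$ with $\{0,m\}\subseteq P_y\subseteq[0,m]$. Let $\sigma_y$ consist of the edges inside $[y,y+m-1]$ that lie in members of index less than $y$, translated by $-y$. An edge with left end $y$ can only lie in members of index at most $y$. So a round of the algorithm with the guess $P_y$ takes $\sigma_y$ to $\sigma_{y+1}$ without rejecting. There are at most $2^{m|B|/2}$ states, so some run accepts within that many rounds.

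Conversely, repeat an accepting run periodically in both directions, obtaining states $\sigma_y$ and guesses $P_y$. When traced backwards, an edge of a state moves one place to the right in each round. Within $m$ rounds it must therefore come from a guessed clique. By step 3, the sets $y+P_y$ form a periodic cover, and Theorem 3.1 gives a DAG with the same period.

The algorithm uses $O(m^2)$ space, and Savitch's theorem removes the nondeterminism. ∎

The rest of this section proves the lower bounds. They all come from one reduction.

**Definition 4.1.** A **periodic formula** $\Phi$ has Boolean variables $\xi_j(y)$, for $y\in\Gamma$ and $j$ in a finite set $\{1,\dots,n\}$. It has finitely many clauses, each a non-empty finite set of literals $(j,u,\varepsilon)$ with *offset* $u\in\Gamma$ and $\varepsilon\in\{0,1\}$. A **solution** is an assignment such that, for every site $y$, every clause has a literal with $\xi_j(y+u)=\varepsilon$. The size $|\Phi|$ is $n$ plus the number of literals.

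**Definition 4.2.** A **list system** has types $c=1,\dots,k$, a non-empty finite set $U_c\subset\Gamma$ for each type, and a finite set $T$ of *conflicts* $(c,c',t)$ with $c\ne c'$ and $t\in\Gamma$. A *job* is a pair $(c,y)$ with $y\in\Gamma$. A **colouring** gives each job a colour $\mu(c,y)\in y+U_c$, such that $\mu(c,y)\ne\mu(c',y+t)$ for every conflict and every $y$. It is $L$-invariant if $\mu(c,y+t)=\mu(c,y)+t$ for all $t\in L$.

**Lemma 4.1.** *From $\Phi$ one can compute a list system that, for every $L$, has an $L$-invariant colouring if and only if $\Phi$ has an $L$-invariant solution.*

*Proof.* Let $\rho\ge1$ bound the absolute coordinates of the offsets of $\Phi$. Put $\lambda(j,\varepsilon)=(2j+\varepsilon)(2\rho+1)g_1$. For an offset $u$, the vector $u+\lambda(j,\varepsilon)$ determines $u$, $j$ and $\varepsilon$.

For each $j$, take a type with $U_j=\{\lambda(j,0),\lambda(j,1)\}$. The colour $y+\lambda(j,\varepsilon)$ of the job $(j,y)$ stands for $\xi_j(y)=\varepsilon$. For each clause $C$, take a type with
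$$U_C=\{u+\lambda(j,1-\varepsilon):(j,u,\varepsilon)\in C\},$$
and add the conflict $(C,j,u)$ for each literal of $C$.

The colour $y+u+\lambda(j,1-\varepsilon)$ of the job $(C,y)$ violates a conflict exactly when $\xi_j(y+u)=1-\varepsilon$. So this job can be coloured exactly when $C$ has a true literal at $y$. Always choosing the first true literal preserves invariance. ∎

We now turn a list system into a blanket. Each job will be an edge of $G_B$, and its colour will be the position of a clique that covers it.

Two things must be arranged. The edges that do not represent jobs must be covered whatever choices are made. The edges that do represent jobs must not be coverable in unintended ways. Abboud et al. (2024) call these tasks *masking* and *positioning* in their proof that recognising sumsets $A+A$ is NP-complete. Their masks include intervals as long as the numbers encoded, and there is only one unknown set. Here the size of the blanket must not depend on the offsets, and every site may choose a different clique.

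**The construction.** First add $d+2$ *spare* types, numbered $1,\dots,d+2$, with $U_c=\{0\}$ and no conflicts. They do not affect colourability. Put $v_c=g_{c-2}$ for $3\le c\le d+2$, and $v_c=0$ for every other type.

Let $H=\mathbb Z\times\mathbb Z\times\Gamma$, and identify $\Gamma$ with the last factor. Define
$$\alpha_c=(c,0,0),\qquad \beta_c=(0,c,v_c),$$
$$R_1=\bigcup_c(\alpha_c-U_c),\qquad R_2=\bigcup_c(\beta_c-U_c).$$
For $t\in\Gamma$, the element $\beta_{c'}-\alpha_c+t$ determines $(c,c',t)$. Let
$$F=\{\beta_{c'}-\alpha_c+t:(c,c',t)\in T\}.$$
Let $E$ be obtained from $R_2-R_1$ by removing $F$ and all the elements $\beta_c-\alpha_c$.

We work in $\Omega=\mathbb Z\times\mathbb Z^2\times H$. A point $(h,z,w)$ has *height* $h$, *position* $z$ and *label* $w$. We use four sets of positions:
$$Y=\{\pm5,\pm7\}^2,\qquad S=\{\pm1\}^2,$$
$$X_1=\pm(\{2,4\}\times\{0,2\}),\qquad X_2=\pm(\{-2,0\}\times\{2,4\}).$$

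```
. . 2 . 2 . . . .
. . . . . . . . .
. . 2 . 2 . 1 . 1
. . . S . S . . .
1 . 1 . o . 1 . 1
. . . S . S . . .
1 . 1 . 2 . 2 . .
. . . . . . . . .
. . . . 2 . 2 . .
```
*Figure 1. The disjoint sets $X_1$, $X_2$ and $S$ around the origin o. A quarter turn takes $X_1$ to $X_2$.*

Define
$$\begin{aligned}Q={}&(\{\pm7\}\times Y\times\{0\})\ \cup\ (\{1\}\times X_1\times R_1)\ \cup\ (\{2\}\times X_2\times R_2)\\&\cup\ (\{1\}\times S\times\{0\})\ \cup\ (\{2\}\times S\times E).\end{aligned}$$
Put $j_c=(1,0,\beta_c-\alpha_c)$, and let $\Delta$ consist of $Q-Q$ together with all the $\pm j_c$. The eight points $(\pm7,7s,0)$ with $s\in S$ belong to $Q$, and we call them the *corners*. A set $P\subset\Omega$ is *admissible* if $P-P\subseteq\Delta$. We record two facts.

**(F1)** Heights in $\Delta$ lie in $\{0,\pm1,\pm5,\pm6,\pm8,\pm9,\pm14\}$, and positions lie in $[-14,14]^2$. Elements of height $\pm14$ have label $0$.

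**(F2)** $(1,0,w)\in\Delta$ if and only if $w\in(R_2-R_1)\setminus F$.

The first is immediate. For the second, an element of $Q-Q$ with height 1 and position 0 comes from points of heights 2 and 1 with equal positions. That position must lie in $S$, so the labels obtained are exactly those of $E$. The vectors $j_c$ supply the remaining labels.

Finally we map $\Omega=\mathbb Z^5\times\Gamma$ to $\Gamma$ by
$$\psi(a_0,\dots,a_4,u)=u+M_0(a_0+a_1M_1+\dots+a_4M_1^4)\,g_1 .$$
Here $M_0$ is one more than four times the largest absolute $\Gamma$-coordinate in $\Delta$. The number $M_1$ is defined in the same way from the first five coordinates. Reducing modulo $M_0$, and then repeatedly modulo $M_1$, gives a third fact.

**(F3)** If $\psi$ vanishes on a sum of at most four elements of $\Delta$, then that sum is zero.

The blanket is $B=\psi(\Delta)\setminus\{0\}$. The *edge of the job* $(c,y)$ is the $\psi(j_c)$-edge with tail $y+\psi(1,0,\alpha_c)$.

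The next lemma provides the masking.

**Lemma 4.2.** *If the list system has an $L$-invariant colouring, then $G_B$ has an $L$-invariant cover.*

*Proof.* For each site $x$, form $P_x$ from $Q$ by adding the points $(1,0,\alpha_c-u)$ and $(2,0,\beta_c-u)$ whenever $\mu(c,x-u)=x$. We check that $P_x$ is admissible.

Put $\delta_1=(0,(2,0),0)$ and $\delta_2=(0,(0,2),0)$. If $p$ is an added point of height $h$, then both $p+\delta_h$ and $p-\delta_h$ lie in $Q$. If $q\in Q$, then at least one of $q+\delta_h$ and $q-\delta_h$ lies in $Q$, because each of $Y,S,X_1,X_2$ is a union of translates of $S$. For that sign,
$$p-q=(p\pm\delta_h)-(q\pm\delta_h)\in Q-Q.$$

Two added points $p,p'$ of the same height $h$ differ by $(p+\delta_h)-(p'+\delta_h)\in Q-Q$.

Two added points of different heights differ by $\pm(1,0,\beta_{c'}-\alpha_c+u-u')$, where the jobs $(c,x-u)$ and $(c',x-u')$ have the same colour. Then $(c,c',u-u')\notin T$, and (F2) applies.

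So the sets $x+\psi(P_x)$ are cliques. They include all translates of $\psi(Q)$, and hence contain every $b$-edge with $b\in\psi(Q-Q)$. Every other edge belongs to a job, and lies in the clique indexed by the colour of that job. Translating all the cliques by $-\psi(q)$, for one fixed $q\in Q$, gives an $L$-invariant cover. ∎

For the converse, we first show that the corners can be forced into every clique.

**Lemma 4.3.** *If $G_B$ has an $L$-invariant cover, then there is an $L$-invariant pattern $x\mapsto P_x$ of admissible sets, each containing the corners, such that every edge of $G_B$ lies in some $x+\psi(P_x)$.*

*Proof.* For $s\in S$, put $d_s=(14,14s,0)\in\Delta$. By (F1), $d_s$ is not the midpoint of two distinct elements of $\Delta$. By (F3), $\psi(d_s)$ is simple.

Take an $L$-invariant tight cover, a member $C$ of it, and a site $y\in C$. Let $P=\{p\in\Delta: y+\psi(p)\in C\}$, so that $C=y+\psi(P)$. By (F3) and tightness, $P$ is admissible and contains a pair with difference $d_s$ for each $s\in S$.

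By (F1), the heights and positions of $P$ lie in an axis-parallel cube of side 14. The four pairs must be its four main diagonals. Their labels all agree, since any top point and any bottom point differ in height by 14. After translating $P$, we therefore have $C=x+\psi(P)$ for some $x$, where $P$ contains the corners.

The unique $\psi(d_{(1,1)})$-edge of $C$ has midpoint $x$. By tightness, each site $x$ arises from exactly one member. By (F3), $P$ is determined by $C-x$. Setting $P_x=P$ gives the required pattern. ∎

The next lemma provides the positioning. Call a set *reversed* if it has a point of height $-1$ or $-2$.

**Lemma 4.4.** *Let $P$ be admissible and contain the corners.*

1. *If $P$ is reversed, then it has no point of height 1 or 2.*
2. *If $p$ and $p+j_c$ lie in $P$, then $p=(1,0,\alpha_c-u)$ or $p=-(2,0,\beta_c-u)$ for some $u\in U_c$.*

*Proof.* If $h$ is a height in $P$, then $7+h$ and $7-h$ are heights in $\Delta$. By (F1), $h\in\{\pm1,\pm2,\pm7\}$. The numbers 2, 3 and 4 are not heights in $\Delta$, which proves (1). Comparison with the corners also shows that all positions in $P$ lie in $[-7,7]^2$.

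Let $(h,z,w)\in P$ with $h\in\{1,2\}$, and put $Z=\{z':(h,z',w)\in Q\}$. There are three possibilities:

- $Z=X_h$, if $w\in R_h$;
- $Z=S$, if $h=1$ and $w=0$, or if $h=2$ and $w\in E$;
- $Z=\emptyset$ otherwise.

The first two cannot overlap, as the first coordinate of $w$ distinguishes them.

Fix $s\in S$. Subtracting the corner $(-7,7s,0)$ gives $(h+7,z-7s,w)\in\Delta$. The height $h+7$ arises only from points of $Q$ with heights $h$ and $-7$. So $z-7s=z'-z''$ for some $z'\in Z$ and $z''\in Y$. If some $z''_i$ had sign $-s_i$, then $|z_i|\ge12-4>7$. Hence $z''_i\in\{5s_i,7s_i\}$ for $i=1,2$, and
$$Z\ \text{ meets }\ z-(\{0,2s_1\}\times\{0,2s_2\})\quad\text{for every } s\in S.\tag{†}$$

If a single translate of $S$ meets all four sets in (†), then $z$ belongs to that translate. So $Z=S$ gives $z\in S$.

Suppose $Z=X_1$. Then $z$ has even coordinates. If $z_1\ne0$, only one of the two translates of $S$ that form $X_1$ can meet the four sets, so $z\in X_1$. If $z_1=0$, the two sets with $s_1=-1$ force $z_2\in\{0,2\}$, and the two with $s_1=1$ force $z_2\in\{-2,0\}$. Thus $z\in X_1\cup\{0\}$. By a quarter turn, $Z=X_2$ gives $z\in X_2\cup\{0\}$.

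Now let $p$ and $p+j_c$ lie in $P$. Their heights are $1,2$ or $-2,-1$. In the first case they have a common position, which must be $0$ or lie in $S$. A position in $S$ would give $\beta_c-\alpha_c\in E$, which is false. So the position is $0$, and the labels lie in $R_1$ and $R_2$. As the labels differ by $\beta_c-\alpha_c$, they are $\alpha_c-u$ and $\beta_c-u$ for some $u\in U_c$.

In the second case, apply the first case to the points $-p-j_c$ and $-p$ of $-P$. ∎

Reversed sets cannot be forbidden, because $P$ and $-P$ have the same differences. The spare types let us choose one orientation everywhere.

**Lemma 4.5.** *If $G_B$ has an $L$-invariant cover, then the list system has an $L$-invariant colouring.*

*Proof.* Take the pattern of Lemma 4.3. We first arrange that no $P_x$ is reversed.

Suppose $P_y$ is reversed, and let $c$ be a spare type. The edge of $(c,y)$ lies in some $x+\psi(P_x)$. By (F3), it comes from a pair $p,p+j_c\in P_x$. Since $U_c=\{0\}$, Lemma 4.4 leaves two possibilities. The first is $p=(1,0,\alpha_c)$ and $x=y$, which is excluded because $P_y$ is reversed. So $p=-(2,0,\beta_c)$, the set $P_x$ is reversed, and
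$$x=y+t_c,\qquad\text{where } t_c=\psi(3,0,\alpha_c+\beta_c).$$

We have $t_c=\tau+c\theta+v_c$ for fixed $\tau,\theta\in\Gamma$. The group generated by $t_1,\dots,t_{d+2}$ contains $\theta=t_2-t_1$, hence $\tau$, and hence every $g_i$. So it equals $\Gamma$.

Any finite subset of $\Gamma$, translated by a large multiple of $t_1+\dots+t_{d+2}$, therefore consists of non-negative integer combinations of the $t_c$. Consequently, if one $P_y$ is reversed, then the $P_x$ are reversed throughout arbitrarily large boxes. By Lemma 2.1 we may then assume that all of them are reversed. The pattern $x\mapsto-P_{-x}$ still has the properties in Lemma 4.3. By Lemma 4.4(1), it has no reversed set.

Now assume that no set is reversed. Let $\mu(c,y)$ be the $\prec$-least $x$ such that $x+\psi(P_x)$ contains the edge of $(c,y)$. This choice is $L$-invariant. By Lemma 4.4(2), $x=y+u$ for some $u\in U_c$, and $P_x$ contains $(1,0,\alpha_c-u)$ and $(2,0,\beta_c-u)$.

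Suppose $(c,y)$ and $(c',y+t)$ have the same colour $x=y+u=y+t+u'$. Then $P_x-P_x$ contains
$$(2,0,\beta_{c'}-u')-(1,0,\alpha_c-u)=(1,0,\beta_{c'}-\alpha_c+t).$$
By (F2), $(c,c',t)\notin T$. Hence $\mu$ is a colouring. ∎

**Theorem 4.3.** *From a periodic formula $\Phi$ on $\mathbb Z^d$, one can compute in polynomial time a blanket $B\subset\mathbb Z^d$ with the following properties.*

1. *For every subgroup $L$, the graph $G_B$ is the moral graph of an $L$-invariant DAG if and only if $\Phi$ has an $L$-invariant solution.*
2. *$|B|=O(|\Phi|^4)$, whatever the offsets of $\Phi$.*
3. *If $\rho\ge1$ bounds the absolute coordinates of the offsets, then the coordinates of $B$ are $O(\rho|\Phi|^6)$.*

*Proof.* Part (1) follows from Theorem 3.1 and Lemmas 4.1, 4.2 and 4.5. The sets $R_1$ and $R_2$ have $O(|\Phi|)$ elements, so $|Q|=O(|\Phi|^2)$, which gives (2). Part (3) holds because $M_0=O(\rho|\Phi|)$ and $M_1=O(|\Phi|)$. ∎

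**Corollary 4.1.** *Let the elements of $B\subset\mathbb Z$ be written in unary. Deciding whether $\bar B$ is a difference set, or equivalently whether $B$ has a stationary DAG, is NP-complete. Deciding whether $B$ is consistent is PSPACE-complete.*

*Proof.* A difference set $\bar B$ has a witness $P\subseteq\bar B$. For NP-hardness, regard an ordinary CNF formula as a periodic formula with all offsets zero, and apply Theorem 4.3 with $L=\mathbb Z$.

Consistency is in PSPACE by Theorem 4.2. Orlin (1981) proved that satisfiability of one-dimensional periodic formulas with offsets in $\{0,1\}$ is PSPACE-complete. By compactness, it does not matter whether the sites range over $\mathbb N$ or $\mathbb Z$. Apply Theorem 4.3 with $L=\{0\}$. ∎

To bound the size of the blanket, we need hard formulas of bounded size, so the input must be carried by the offsets alone. Note that a condition on letters from a fixed alphabet, at a bounded number of offsets, can be written as a periodic formula of bounded size.

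**Lemma 4.6.** *There is an EXPSPACE-complete language $\mathcal L$ with the following property. From a word $\omega$ one can compute in polynomial time an integer $N\ge2^{|\omega|}$ and a periodic formula $\Phi_\omega$ on $\mathbb Z$, of bounded size and with offsets $O(N)$. The formula has a solution if and only if $\omega\in\mathcal L$, and no solution has a positive period less than $2^N$.*

*Proof.* By padding, choose an EXPSPACE-complete binary language $\mathcal L$ that is decidable in space $2^{|\omega|}$. Let $N(\omega)$ be $2^{|\omega|}$ times the number with binary expansion $1\omega1$. If $N(\omega)/N(\omega')$ is an odd integer, then $|\omega|=|\omega'|$. The ratio is then less than 2, so $\omega=\omega'$.

Fix a deterministic Turing machine that, started on $\ell$ blank cells with marked ends, stays within those cells and halts. It accepts if $\ell=N(\omega')$ for some $\omega'\in\mathcal L$, and rejects otherwise. Write its configurations as words of length $\ell$ over an alphabet of size $q\ge2$. It halts in fewer than $q^\ell$ steps, and we let halting configurations repeat.

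With $N=N(\omega)$, the formula $\Phi_\omega$ imposes four rules.

1. Each site carries a bit, and the bits at $y$ and $y+N$ differ. The maximal runs of equal bits are called *segments*. They are finite, and translation by $N$ permutes them.
2. Each segment carries exactly one token. If $y$ is not last in its segment, then $y$ has a token exactly when $y+N+1$ does. If $y$ is last, then $y$ has a token exactly when $y+1$ does.
3. Each segment $I$ carries an $|I|$-digit counter in base $q$. The counter on $I+N$ is one greater, modulo $q^{|I|}$.
4. If the counter on $I$ is zero, then $I$ carries the initial configuration. Otherwise it carries the result of applying the machine's local transition rule to the word on $I-N$. The rejecting state never occurs.

We use auxiliary bits for the carries, for "a token has been seen in this segment", and for "all digits so far are zero". One more bit, constant on each segment, says that the whole counter is zero. Each rule then involves a bounded number of sites, at offsets $O(N)$.

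If $\omega\in\mathcal L$, take the segments $[kN,(k+1)N)$ for $k\in\mathbb Z$. In segment $k$, put the token in place $k\bmod N$ and set the counter to $k\bmod q^N$. Write the configuration reached after $k\bmod q^N$ steps. This is a solution.

Conversely, take a solution and consecutive segments $I,I'$. By rule 2, the token of $I+kN$ advances cyclically by one place as $k$ increases. So it is last for exactly one residue class of $k$ modulo $|I|$. Similarly, the token of $I'+kN$ is first for exactly one class modulo $|I'|$. Rule 2 says that these classes coincide, so $|I|=|I'|$.

All segments thus have the same length $\ell$, and $N/\ell$ is an odd integer by rule 1. By rules 3 and 4, the machine accepts on $\ell$ cells. So $\ell=N(\omega')$ for some $\omega'\in\mathcal L$. It follows that $\omega'=\omega$ and $\ell=N$. Finally, rule 3 makes every period a multiple of $Nq^N$. ∎

On the plane we use a theorem of Durand, Romashchenko and Shen (2010, Theorem 1), also proved by Aubrun and Sablik (2013). Let $\mathcal X\subseteq\{0,1\}^{\mathbb Z}$ be defined by a computably enumerable set of forbidden words. Then there are a finite alphabet $\Sigma$, a finite list of forbidden square blocks over $\Sigma$, and a map $\pi:\Sigma\to\{0,1\}$ with the following property. The $\pi$-images of the arrays in $\Sigma^{\mathbb Z^2}$ that avoid these blocks are exactly the arrays with constant columns and with rows in $\mathcal X$.

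**Lemma 4.7.** *There is a computable sequence $\Phi_n$ of periodic formulas on $\mathbb Z^2$, of bounded size, such that $\Phi_n$ has a solution if and only if the $n$th Turing machine does not halt on empty input.*

*Proof.* For every $k$ such that the $k$th machine halts, forbid the words $a_0\dots a_{2^{k+1}}$ with $a_0\ne a_{2^k}\ne a_{2^{k+1}}$. Apply the quoted theorem to the resulting set $\mathcal X$. Let $\Phi_n$ say that an array over $\Sigma$ avoids the forbidden blocks, and that the $\pi$-images at $y$ and $y+2^ng_1$ always differ. Only this last offset depends on $n$.

If the $n$th machine halts, then the last condition produces a forbidden word, so there is no solution.

Otherwise, consider the sequence of alternating runs of $2^n$ zeros and $2^n$ ones. For $k>n$, it has period $2^k$. For $k<n$, it changes value at most once in any $2^{k+1}$ consecutive steps. So it lies in $\mathcal X$, and any permitted array that projects to it solves $\Phi_n$. ∎

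**Theorem 4.4.** *There are constants $K$ and $c>0$ such that the following hold for blankets with $|B|\le K$.*

1. *Consistency on $\mathbb Z$ is EXPSPACE-complete.*
2. *There are consistent blankets on $\mathbb Z$, with arbitrarily large $m$, that have no DAG of positive period less than $2^{cm}$.*
3. *Consistency on $\mathbb Z^2$ is undecidable. More precisely, it is complete for the complements of computably enumerable sets.*
4. *There is a consistent blanket on $\mathbb Z^2$ such that no DAG with moral graph $G_B$ is preserved by a non-zero translation.*

*Proof.* We apply Theorem 4.3 to formulas of bounded size, so the resulting blankets have bounded size.

Part (1) follows from Lemma 4.6 and Theorem 4.2. For $\omega\in\mathcal L$, the blanket obtained from $\Phi_\omega$ has $m=O(N)$, and every positive period of one of its DAGs is at least $2^N$. These values of $m$ are unbounded by Theorem 4.2. This proves (2).

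Lemma 4.7 gives the hardness in (3). By Theorem 3.2, $B$ is inconsistent exactly when, for some $n$, no DAG on $\Lambda_n$ gives the blanket $x+B$ to every $x$ with $x+B\subseteq\Lambda_n$. So the inconsistent blankets are computably enumerable.

For (4), there is a finite set of Wang tiles that tiles the plane but has no tiling with a non-zero period (Berger, 1966; Robinson, 1971). Write its matching rules as a periodic formula, with one variable for each tile. Apply Theorem 4.3 with $L=\{0\}$, and with $L=\mathbb Zt$ for each $t\ne0$. ∎

## 5. Conclusion

We have studied Markov blanket consistency when all variables share one blanket up to translation. Up to size 10, every consistent blanket comes from a stationary DAG. From size 12, the DAG may have to be less symmetric than its blankets. At some constant size, one blanket can force exponentially long periods on the line and aperiodicity on the plane, where no algorithm decides consistency.

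We have not estimated the constant $K$, and our construction makes it large. The smallest blanket that forces aperiodicity, and the smallest size at which consistency is undecidable, remain unknown. Our hard blankets are also widely scattered. It would be useful to know whether a consistent blanket has a stationary DAG whenever $\bar B$ is the set of lattice points in a convex region, as it is in most image models.

## References

Abboud, A., Fischer, N., Safier, R. and Wallheimer, N. Recognizing sumsets is NP-complete. arXiv:2410.18661, 2024.

Abend, K., Harley, T. J. and Kanal, L. N. Classification of binary random patterns. *IEEE Transactions on Information Theory*, 11, 1965.

Aubrun, N. and Sablik, M. Simulation of effective subshifts by two-dimensional subshifts of finite type. *Acta Applicandae Mathematicae*, 126, 2013.

Berger, R. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

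Besag, J. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36, 1974.

Bhattacharya, S. Periodicity and decidability of tilings of $\mathbb Z^2$. *American Journal of Mathematics*, 142, 2020.

Durand, B., Romashchenko, A. and Shen, A. Effective closed subshifts in 1D can be implemented in 2D. arXiv:1003.3103, 2010.

Freedman, M. H. K-SAT on groups and undecidability. In *STOC*, 1998.

Greenfeld, R. and Tao, T. Undecidability of translational monotilings. arXiv:2309.09504, 2023.

Li, C. T. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

Li, Y., Korb, K. and Allison, L. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

Marathe, M. V., Hunt, H. B., Rosenkrantz, D. J. and Stearns, R. E. Theory of periodically specified problems: Complexity and approximability. In *IEEE Conference on Computational Complexity*, 1998.

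Orlin, J. B. The complexity of dynamic languages and dynamic optimization problems. In *STOC*, 1981.

Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

Roberts, F. S. and Sheng, L. Phylogeny graphs of arbitrary digraphs. In *Mathematical Hierarchies and Biology*. American Mathematical Society, 1997.

Robinson, R. M. Undecidability and nonperiodicity for tilings of the plane. *Inventiones Mathematicae*, 12, 1971.

Verma, T. and Pearl, J. Deciding morality of graphs is NP-complete. In *UAI*, 1993.
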